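# Graceful degradation at the Shannon bound: non-monotonic perceptron codes, and a cliff for unmatched positive channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a lossy compression scheme can saturate the Shannon bound and still degrade continuously when its codeword is read with more noise than planned. For Boolean messages and a noiseless design, it can. We give a non-monotonic multilayer decoder whose distortion grows by $O(\epsilon\ln(1/\epsilon))$ under bit errors of probability $\epsilon$, which is the optimal order. For a finite memoryless source and a finite memoryless channel with positive transition probabilities, it cannot, unless an explicit matching condition holds. Every Shannon optimal decoder must then remove the channel noise, and erasing any fixed fraction of the channel outputs raises the distortion by a constant. For Boolean messages on an unmatched binary symmetric channel, we find the least possible jump up to constant factors. We find it exactly when the message is unbiased and the codeword is longer than the message.

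## I. Introduction

Statistical mechanics has suggested several unusual codes for lossy compression. Hosaka, Kabashima and Nishimori [1] used a non-monotonic perceptron as the decoder, and Mimura and Okada [2] used treelike multilayer networks. Cousseau, Mimura, Omori and Okada [3] combined the two ideas and predicted by the replica method that non-monotonic parity and committee trees saturate the Shannon bound. Their broader aim was to learn which features a Shannon optimal scheme must have.

These decoders have a striking feature: they are continuous in the codeword. Flipping a few codeword bits changes only a few outputs, whereas one flipped bit destroys the output of Shannon's random code. The standard scheme for noisy channels, compression followed by error correction, is also fragile. Its distortion jumps as soon as the noise exceeds the design value. This is called the *cliff effect*. The perceptron decoders lead us to ask whether it is a defect of the usual constructions or a consequence of optimality.

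Uncoded transmission has no cliff, and it is optimal for specially matched sources and channels [4]. For other pairs, outer bounds for source broadcasting show in several cases that one code cannot be optimal at two noise levels [5–7]. These bounds tend to the design distortion as the two levels approach each other, so they do not force a jump. The strict separation obtained in [7] also requires a codeword longer than the message. Roozbehani and Polyanskiy [8] proved threshold behavior for classes of systematic codes on the erasure channel. We know of no earlier result that forces a jump for arbitrary lossy codes on general finite alphabets.

This paper shows that the answer depends on the design channel.

- **Noiseless design.** For Boolean messages, there are Shannon optimal non-monotonic networks with no cliff and the best possible order of degradation (Theorem 1).
- **Noisy design.** If the channel has positive transition probabilities and is unmatched to the source, every Shannon optimal scheme is digital (Theorem 2) and has a cliff (Theorem 3). This holds at any rate, with no restriction on the code.
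- **Height of the cliff.** In the unmatched Boolean case we find its order (Theorem 4). For unbiased messages and rates above one, we find its exact value (Theorem 5).

Section II sets up the framework. Section III presents the networks. Section IV gives the structure of optimal schemes, and Section V studies their stability. Section VI concludes. The longer proofs are in the appendices.

## II. Lossy compression with a noisy codeword

All alphabets are finite and logarithms are natural. The message $\mathbf y=(y^1,\dots,y^M)$ has independent letters with a law $P$ of full support. The encoder produces a codeword $\mathbf s=\mathcal F(\mathbf y)\in\mathcal S^N$. A memoryless channel with rows $W_s=W(\cdot|s)$ turns it into $\mathbf z\in\mathcal Z^N$, and the decoder outputs $\hat{\mathbf y}=\mathcal G(\mathbf z)\in\hat{\mathcal Y}^M$.

The distortion is $M^{-1}\sum_\mu E\,d(y^\mu,\hat y^\mu)$ for a real function $d$. A *scheme* is a sequence of pairs $(\mathcal F,\mathcal G)$ with $M\to\infty$ and $N/M\to R$. We write $\mathrm{dist}$ for Hamming distance.

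Let $\mathcal R$ be the rate-distortion function and $C$ the capacity. Let $Q$ be the capacity-achieving output law, so that $\mathrm{KL}(W_s\|Q)\le C$ for all $s$. Fix $D$ strictly between the smallest achievable distortion and the zero-rate distortion. A scheme is *Shannon optimal* if its distortion tends to $D$ and $RC=\mathcal R(D)$.

Let $-\beta<0$ be the slope of a supporting line of $\mathcal R$ at $D$. By Shannon's converse, any reconstruction $\tilde{\mathbf y}$ with distortion $\tilde D$ satisfies
$$I(\mathbf y;\tilde{\mathbf y})\ge M[\mathcal R(D)-\beta(\tilde D-D)].\tag{1}$$
The dual form of $\mathcal R$ [9] provides a positive function $\alpha$ such that
$$\mathcal R(D)=E\ln\alpha(y)-\beta D,\qquad m_g:=\sum_yP(y)\alpha(y)e^{-\beta d(y,g)}\le1\quad(g\in\hat{\mathcal Y}).$$
We define the backward channel by $V_g(y)=P(y)\alpha(y)e^{-\beta d(y,g)}/m_g$.

The channel is *positive* if every $W(z|s)>0$. A positive channel is *unmatched* to the source if, for all $g\ne g'$, there are $y,y'$ with
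$$\beta[d(y,g')+d(y',g)-d(y,g)-d(y',g')]\notin\Big\{\ln\frac{W(z|s)W(z'|s')}{W(z'|s)W(z|s')}:\ s,s',z,z'\Big\}.\tag{2}$$
The set on the right contains $0$, so (2) implies $V_g\ne V_{g'}$. If no two functions $d(\cdot,g)$ differ by a constant, only finitely many slopes $\beta$ are matched.

The *Boolean case* has $y=\pm1$, $P(1)=p$, Hamming distortion and $0<D<p\le1/2$. Its channel is the binary symmetric channel $\mathrm{BSC}(\epsilon)$, with $0\le\epsilon<1/2$. Let $h$ be the binary entropy. Then
$$\mathcal R(D)=h(p)-h(D),\qquad C(\epsilon)=\ln2-h(\epsilon),\qquad \beta=\ln\frac{1-D}{D},$$
and $V$ is $\mathrm{BSC}(D)$. For $\epsilon>0$, condition (2) says that $\epsilon\ne D$. We write $a\star b=a(1-b)+b(1-a)$.

We use two standard facts about the divergence of a law $\nu'$ from a product law $\nu$ on $n$ letters. It is at least the sum of the marginal divergences. By Marton's inequality [10], there is also a coupling with $E\,\mathrm{dist}\le\sqrt{n\,\mathrm{KL}(\nu'\|\nu)/2}$.

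The next lemma collects the familiar equality conditions in Shannon's converse; compare [11].

**Lemma 1.** *Every Shannon optimal scheme has the following properties.*

*(a) $E\,\mathrm{KL}(P_{\mathbf y|\mathbf z}\|\prod_\mu V_{\hat y^\mu})=o(N)$.*

*(b) $I(\mathbf s;\mathbf z)=NC-o(N)$ and $\mathrm{KL}(P_{\mathbf z}\|Q^N)=o(N)$.*

*(c) If $\tilde{\mathbf y}$ is computed from $\mathbf z$ and independent randomness, its distortion satisfies*
$$\tilde D\ge D+\frac1{\beta M}\sum_\mu E\,\mathrm{KL}(V_{\hat y^\mu}\|V_{\tilde y^\mu})-o(1).$$
*In the Boolean case, $\tilde D=D+(1-2D)E\,\mathrm{dist}(\tilde{\mathbf y},\hat{\mathbf y})/M+o(1)$.*

*Proof.* Expanding the logarithm gives
$$E\,\mathrm{KL}\Big(P_{\mathbf y|\mathbf z}\Big\|\prod_\mu V_{\hat y^\mu}\Big)+\sum_\mu E\ln\frac1{m_{\hat y^\mu}}=I(\mathbf y;\mathbf z)-NC+o(N).$$
Both terms on the left are nonnegative. On the other hand,
$$I(\mathbf y;\mathbf z)=I(\mathbf s;\mathbf z)=\sum_iE\,\mathrm{KL}(W_{s_i}\|Q)-\mathrm{KL}(P_{\mathbf z}\|Q^N)\le NC.\tag{3}$$
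This proves (a) and (b), and shows that $\sum_\mu E\ln m_{\hat y^\mu}=o(N)$.

By (a) and Pinsker's inequality, the law of $y^\mu$ given $\mathbf z$ is $V_{\hat y^\mu}+o(1)$ on average. Part (c) follows from
$$\beta\sum_yV_g(y)[d(y,g')-d(y,g)]=\mathrm{KL}(V_g\|V_{g'})+\ln m_g-\ln m_{g'}.\qquad\square$$

## III. Compression using non-monotonic multilayer perceptrons

In this section we treat the Boolean case with a noiseless design, so $R=\mathcal R(D)/\ln2$. Put $\pi=(p-D)/(1-2D)$. Let $f_k(u)=1$ for $|u|\le k$, and $f_k(u)=-1$ otherwise. We consider two random decoders.

**(I) The non-monotonic parity tree** of [3], for $p=1/2$:
$$\hat y^\mu(\mathbf s)=\prod_{l=1}^Kf_k\big(\sqrt{K/N}\ \mathbf s_l\cdot\mathbf x_l^\mu\big).$$
The codeword is split into $K$ equal blocks, and the entries of $\mathbf x$ are independent fair signs. The threshold $k$ is the median of the absolute value of a standard Gaussian.

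**(II) A weighted committee of parity machines.** Fix an integer $\ell\ge1$. For each $\mu$, draw $n_\mu\ge1$ with probability $1/[n_\mu(n_\mu+1)]$. Draw independent fair signs $x_j^\mu$ and independent uniform indices $i(\mu,j,a)$, and set
$$\sigma_j^\mu=x_j^\mu\prod_{a=1}^{2\ell n_\mu}s_{i(\mu,j,a)},\qquad \hat y^\mu=1\iff\sum_{j=1}^{2N}2^{-j}\,\frac{1+\sigma_j^\mu}2<\pi .$$
Since $f_1((s+s')/\sqrt2)=-ss'$, each $\sigma_j^\mu$ is a parity machine with two-input non-monotonic units. The width distribution is Luby's soliton law [12]. The output unit is a form of Gallager's mapping from fair bits to biased ones [13].

**Theorem 1.** *Let $0<D<p\le1/2$. There are Shannon optimal schemes for the noiseless channel with the following property. For every $\epsilon'\le1/2$, if the codeword passes through $\mathrm{BSC}(\epsilon')$ and the decoder is left unchanged, the limiting distortion is at most:*

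*(i) $D+cK\sqrt{\epsilon'}$ with a decoder of type (I), provided $p=1/2$ and $K\ge K_0(D)$, where $c$ is absolute;*

*(ii) $D+c_2h(\epsilon')$ with a decoder of type (II), where $c_2=c_2(p,D)$.*

The proof is in Appendix A. By (1), every Shannon optimal scheme loses at least $(R/\beta)h(\epsilon')$, whatever decoder reads the corrupted word. The order in (ii) is therefore optimal.

## IV. Structure of Shannon optimal schemes

Theorem 1 suggests feeding a noisy codeword directly to a continuous decoder, and tuning the scheme to be optimal at that noise level. The next theorem is the key obstruction.

**Theorem 2.** *Let the channel be positive and unmatched. For every Shannon optimal scheme there are maps $\mathcal G^*:\mathcal S^N\to\hat{\mathcal Y}^M$ such that*
$$E\,\mathrm{dist}\big(\mathcal G(\mathbf z),\mathcal G^*(\mathbf s)\big)=o(M).$$

The encoder thus fixes the reconstruction in advance, and the receiver recovers it with a vanishing fraction of errors. Shannon's separation theorem says that this mode of operation suffices for optimality. Theorem 2 says that it is necessary.

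The proof is in Appendix B. It first bounds the sensitivity of the decoder to the noise. On a small random set of channel uses, each output then depends on at most one received symbol. If this dependence were nontrivial, the posterior of that symbol computed from $V$ would have to be a row of $W$, which (2) forbids.

## V. Stability of Shannon optimal schemes

### A. The cliff for general sources and channels

**Theorem 3.** *Let the channel be positive and unmatched. There is $\Delta>0$, depending only on $P,d,D,W$, with the following property. Take any Shannon optimal scheme and any fixed $t<1$, and erase each $z_i$ independently with probability $1-t$. Then every decoder for the resulting word has distortion at least $D+\Delta-o(1)$.*

*Proof.* We may assume $t>0$. Call the erased word $\mathbf o$. Draw a replica $\mathbf s'$ from the posterior of $\mathbf s$ given $\mathbf o$. We show that $\mathbf s'$ loses a fixed fraction of the information, however close $t$ is to $1$.

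The chain $\mathbf s-\mathbf o-\mathbf s'$ is symmetric, and the $o_i$ are independent given $\mathbf s$, with $o_i$ depending only on $s_i$. Hence
$$I(\mathbf s;\mathbf s')=I(\mathbf s;\mathbf o)-I(\mathbf s';\mathbf o|\mathbf s)\le I(\mathbf s;\mathbf o)-\sum_iI(s_i';o_i|s_i).\tag{4}$$

Let $\nu_i$ be the law of $s_i$ given all $o_j$ with $j\neq i$. Let $S_u$ contain each coordinate independently with probability $u$. The chain rule in random order gives
$$\mathrm{KL}(P_{\mathbf z}\|Q^N)=\int_0^1\sum_iE\,\mathrm{KL}\big(P_{z_i|\mathbf z_{S_u\setminus i}}\big\|Q\big)\,du .$$
The integrand is nondecreasing and $t<1$, so Lemma 1(b) yields
$$\sum_iE\,\mathrm{KL}(\nu_iW\|Q)=o(N).\tag{5}$$

Condition on the other observations and on $i$ not being erased. The triple $(s_i,z_i,s_i')$ then has law
$$\frac{\nu_i(s)W(z|s)\,\nu_i(s')W(z|s')}{(\nu_iW)(z)}.\tag{6}$$
By (5), replacing the denominator by $Q(z)$ costs $o(1)$ on average. The law of $z_i$ given $(s_i,s_i')=(s,s')$ then becomes $W_{s,s'}\propto W_sW_{s'}/Q$.

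This law differs from $W_s$ unless $W_{s'}=Q$. By (3) and Lemma 1(b), letters with $W_{s'}=Q$ have vanishing frequency. Put
$$c_0=\min_{s,\,s':\,W_{s'}\ne Q}\mathrm{KL}(W_{s,s'}\|W_s)>0 .$$
The sum in (4) is at least $tNc_0-o(N)$, and $I(\mathbf s;\mathbf o)\le tNC$. In particular $c_0\le C$, and
$$I(\mathbf s;\mathbf s')\le N(C-c_0)+o(N).\tag{7}$$

Now let $\tilde{\mathbf y}$ be computed from $\mathbf o$, and put $\delta=E\,\mathrm{dist}(\tilde{\mathbf y},\hat{\mathbf y})/M$. The pairs $(\mathbf s,\mathbf o)$ and $(\mathbf s',\mathbf o)$ have the same law. Theorem 2 and the triangle inequality therefore give
$$E\,\mathrm{dist}(\mathcal G^*(\mathbf s'),\hat{\mathbf y})\le2\delta M+o(M).\tag{8}$$
So $\mathcal G^*(\mathbf s')$ has distortion at most $D+2\delta(\max d-\min d)+o(1)$. Its mutual information with $\mathbf y$ is at most $I(\mathbf s;\mathbf s')$. Comparing (1) with (7), we find
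$$\delta\ge\frac{Rc_0}{2\beta(\max d-\min d)}-o(1).$$
The $V_g$ are distinct, so Lemma 1(c) completes the proof. $\square$

### B. The order of the cliff for Boolean messages

Let $0\le\epsilon<\epsilon'<1/2$. Define $D'(\epsilon,\epsilon')$ as the infimum of the limiting distortion over $\mathrm{BSC}(\epsilon')$. The infimum runs over all schemes that are Shannon optimal for $\mathrm{BSC}(\epsilon)$, and over all decoders for the worse channel.

**Theorem 4.** *In the Boolean case there are $c_1,c_2>0$, depending only on $p$ and $D$, such that for all $0\le\epsilon<\epsilon'<1/2$ with $\epsilon\ne D$,*
$$c_1h(\epsilon')\le D'(\epsilon,\epsilon')-D\le c_2h(\epsilon').$$

Once the noise exceeds its design value, the loss is governed by the whole noise level $\epsilon'$, however small $\epsilon'-\epsilon$ is. As $\epsilon\to0$, the least possible cliff has height $\Theta(\epsilon\ln(1/\epsilon))$.

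*Proof.* Obtain $\mathrm{BSC}(\epsilon')$ from $\mathrm{BSC}(\epsilon)$ by erasing with $t=(1-2\epsilon')/(1-2\epsilon)$ and filling the erasures with fair coins. Let $\mathbf o$ be the result. Equations (4), (5) and (8) still hold. For $\epsilon=0$ we take $\mathcal G^*=\mathcal G$.

By (5), the $\nu_i$ are asymptotically uniform. Thus $(s_i,o_i,s_i')$ is asymptotically a chain of two channels $\mathrm{BSC}(\epsilon')$ with uniform input. On average,
$$I(s_i';o_i|s_i)=C(\epsilon')-C(\epsilon'\star\epsilon')+o(1).$$
Equation (4) gives $I(\mathbf s;\mathbf s')\le NC(\epsilon'\star\epsilon')+o(N)$.

Suppose a decoder for $\mathbf o$ has distortion $\tilde D$. By (8) and Lemma 1(c), $\mathcal G^*(\mathbf s')$ has distortion at most $D+2(\tilde D-D)+o(1)$. Using (1) and $C(\epsilon)\ge C(\epsilon')$, we obtain
$$D'(\epsilon,\epsilon')-D\ge\frac{\mathcal R(D)}{2\beta}\Big[1-\frac{C(\epsilon'\star\epsilon')}{C(\epsilon')}\Big].$$
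The bracket divided by $h(\epsilon')$ is continuous and positive on $(0,1/2)$, and tends to $1/\ln2$ at both ends. This proves the lower bound.

For the upper bound, compress with network (II). Protect the result with a systematic linear code that achieves the capacity of $\mathrm{BSC}(\epsilon)$ [13]. This scheme is Shannon optimal. On the worse channel, apply the network directly to the received systematic bits and use Theorem 1(ii). $\square$

### C. The exact cliff for unbiased messages

**Theorem 5.** *In the Boolean case, for $0\le\epsilon<\epsilon'<1/2$ with $\epsilon\ne D$,*
$$1-2D'(\epsilon,\epsilon')\le\sqrt{(1-2p)^2+(1-2\epsilon')^2\big[(1-2D)^2-(1-2p)^2\big]}.\tag{9}$$
*If $p=1/2$ and $R>1$, that is, $D<\epsilon$, then*
$$D'(\epsilon,\epsilon')=D\star\epsilon' .$$

*Proof.* Inequality (9) is proved in Appendix C. For $p=1/2$ it reads $D'\ge D\star\epsilon'$.

For the reverse inequality, fix $\eta>0$. Take a uniformly random binary generator matrix with $N$ columns and $\lfloor(1-\eta)M\mathcal R(D)/\ln2\rfloor$ rows. With probability tending to one, it has two properties:

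- Its error probability on $\mathrm{BSC}(\epsilon)$ vanishes, for every codeword [13].
- Its first $M$ columns generate a code that attains the distortion-rate function at its own rate [9].

Send the codeword whose first $M$ bits are closest to $\mathbf y$, and let $\eta\to0$ slowly. This scheme is Shannon optimal. On the worse channel, the first $M$ received bits have distortion tending to $D\star\epsilon'$. $\square$

In this regime, the least possible cliff has height exactly $(1-2D)\epsilon$.

## VI. Conclusion and discussion

Non-monotonic networks compress Boolean messages at the Shannon bound while tolerating errors in the codeword. For positive unmatched channels, no Shannon optimal scheme has this tolerance: the decoder must remove the noise, and a cliff follows. Neither hypothesis can simply be dropped from Theorem 3. Theorem 1 is a counterexample without positivity, and uncoded transmission at $p=1/2$, $D=\epsilon$ is one without (2).

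The authors of [3] conjectured that a vanishing Edwards–Anderson parameter is necessary for Shannon optimality. Equation (5) is a counterpart on the receiver's side. In the Boolean case, it says that the cavity magnetizations vanish after any degradation of the channel.

Several questions remain. We have not determined the sharp constant in Theorem 4 as $\epsilon'\to0$, or the exact cliff for $R<1$. Biased messages with $D=\epsilon$ are not covered, nor are general channels with zero transition probabilities. The encoders of Theorem 1 use exhaustive search.

## Appendix A: Evaluation of the two networks

We use a planted moment calculation, in the spirit of the treatment of symmetric perceptrons in [14].

### 1. A criterion for Shannon optimality

Let the outputs $\hat y^\mu(\cdot)$ be independent and identically distributed random functions. Let $q_1,\dots,q_K$ be the block overlaps of two codewords; for network (II), $K=1$. Assume that, uniformly over codewords, each output equals $1$ with probability $\pi+o(1)$. Assume also that the two outputs have correlation coefficient $\xi(q)+o(1)$, with $\xi\ge0$ continuous. Put
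$$\bar h=\frac1K\sum_lh\Big(\frac{1-|q_l|}2\Big),\qquad \overline{q^2}=\frac1K\sum_lq_l^2,\qquad b=2\pi(1-\pi)\big(1-2\sqrt{D(1-D)}\big).$$
Call $q$ *near* if $b(1-\xi)\ge R\bar h$, and *far* otherwise.

**Lemma 2.** *Suppose every far $q$ satisfies $\xi\le R\,\overline{q^2}/2$. Then some realizations of the network form a Shannon optimal scheme whose limiting distortion over $\mathrm{BSC}(\epsilon')$ is, for all $\epsilon'$, at most*
$$D+2\pi(1-\pi)\big[1-\xi(1-2\epsilon',\dots,1-2\epsilon')\big].$$

*Proof.* In the planted model, $\mathbf s$ is uniform and $\mathbf y$ is $\hat{\mathbf y}(\mathbf s)$ passed through $\mathrm{BSC}(D)$. Put
$$L(\mathbf s')=\prod_\mu\frac{V_{\hat y^\mu(\mathbf s')}(y^\mu)}{P(y^\mu)},\qquad Z=2^{-N}\sum_{\mathbf s'}L(\mathbf s').$$
The mean divergence of the planted law of $\mathbf y$ from $P^M$ is $E\ln Z$. Split $Z=Z_{\rm near}+Z_{\rm far}$ according to the overlap with $\mathbf s$. There are polynomially many overlaps, and each is shared by at most $e^{N\bar h}\le2^Ne^{-N\overline{q^2}/2}$ words.

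We have $EL(\mathbf s')=(1+\chi\xi+o(1))^M$, where $\chi\le1$ is the squared correlation of $y$ and $\hat y$ in the test channel. Hence $EZ_{\rm far}\le e^{o(N)}$.

The near words include $\mathbf s$ itself, so
$$\ln(1+Z_{\rm near})\le\ln\big(1+2^{-N}L(\mathbf s)\big)+2\ln\sum_{\rm near}\sqrt{L(\mathbf s')/L(\mathbf s)} .$$
The first term has mean $o(N)$ by the law of large numbers, since $N\ln2=M\mathcal R(D)+o(N)$. Each square root has mean $(1-b(1-\xi)+o(1))^M$, so the last sum has mean at most $e^{o(N)}$. Jensen's inequality gives $E\ln Z=o(N)$.

Marton's inequality now couples a true message to the planted one with $o(M)$ expected differences. The true message is therefore at mean distance at most $MD+o(M)$ from $\hat{\mathbf y}(\mathbf s)$, where $\mathbf s$ is uniform and independent of the network.

For each codeword, consider the expected fraction of outputs changed by $\mathrm{BSC}(\epsilon')$. Call the codeword *good* if, for all $\epsilon'$, this exceeds its mean over networks by at most $M^{-1/3}$. The quantity is an average of $M$ independent bounded terms and is $N$-Lipschitz in $\epsilon'$. Hoeffding's inequality on a grid of mesh $N^{-2}$ shows that $\mathbf s$ is good with probability $1-o(1)$.

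The encoder that picks the nearest good codeword thus has mean distortion $D+o(1)$. Fix a network that achieves this. The triangle inequality gives the bound under noise. $\square$

### 2. The parity tree

The central limit theorem gives $\xi=\prod_l\xi_1(q_l)$. Here $\xi_1(q)=Ef_k(u)f_k(u')$, for standard Gaussians with correlation $q$.

Since $f_k$ is even and centered, its Hermite expansion gives $0\le\xi_1\le q^2$. Since $f_k$ has two jumps, $(1-\xi_1)/\sqrt{1-q^2}$ has a finite positive limit as $|q|\to1$. This ratio therefore lies between positive constants $c'$ and $c''$. We also have $h((1-|q|)/2)\le\sqrt{1-q^2}$. It follows that
$$1-\xi\ge1-e^{-c'K\bar h}\ge\tfrac12\min(c'K\bar h,1).$$

For $K\ge2R/(bc')$, every far $q$ thus has $\bar h>b/(2R)$. Then $\overline{q^2}\le1-(b/2R)^2$, so
$$\xi\le(\overline{q^2})^K\le R\,\overline{q^2}/2$$
once $K$ is large. Lemma 2 applies. At $q_l=1-2\epsilon'$ we have $1-\xi\le2c''K\sqrt{\epsilon'}$, which proves Theorem 1(i).

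### 3. The weighted committee

We may use infinitely many hidden units. Indeed, truncation to $2N$ units changes some output of some codeword with probability at most $M2^N2^{-2N}$. With infinitely many units, each output equals $1$ with probability exactly $\pi$.

Given $n$, the pairs $(\sigma_j(\mathbf s),\sigma_j(\mathbf s'))$ are independent and unbiased, with correlation $q^{2\ell n}$. By the Fourier expansion, the output correlation lies in $[0,q^{2\ell n}]$. Summing over $n$ gives
$$0\le\xi\le Eq^{2\ell n}=1-\omega(1-q^{2\ell})\le q^{2\ell},\qquad\omega(v)=\frac{v\ln(1/v)}{1-v}.$$
The function $\omega$ is increasing, and $\omega(1/2)=\ln2$.

Put $\delta=(1-|q|)/2$, so that $1-q^{2\ell}\ge\min(2\ell\delta,1/2)$. Using $h(\delta)\le\delta\ln(e/\delta)$, we obtain
$$1-\xi\ge\min\Big\{\ln2,\ \frac{2\ell}{\log_2(4e\ell)}\,h(\delta)\Big\}.$$
For large $\ell$, every far $q$ therefore has $h(\delta)>b\ln2/R$. This bounds $|q|$ away from $1$ independently of $\ell$. Hence $\xi\le q^{2\ell}\le Rq^2/2$ for $\ell\ge\ell_0(p,D)$, and Lemma 2 applies.

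The output is decided at the first hidden unit that disagrees with the binary expansion of $\pi$. On average, two units are read. Each is flipped with probability $(1-q^{2\ell n})/2$, independently of the values read. At $q=1-2\epsilon'$, the output thus changes with probability at most
$$\omega(1-q^{2\ell})\le\omega(\min(1,4\ell\epsilon'))\le c_2h(\epsilon').$$
This proves Theorem 1(ii). $\square$

## Appendix B: Proof of the structure theorem

Let $\kappa=\min W(z|s)>0$. We identify a function with values in $\hat{\mathcal Y}$ with the vector of indicators of its values. Its *weight at level $k$* is the squared norm of the degree-$k$ part of this vector in the Efron–Stein decomposition [15]. These weights sum to one. We call a function *simple* if it depends on at most one coordinate.

### 1. Functions with little weight above level one

We need a version of the Friedgut–Kalai–Naor theorem [16], and include the standard proof.

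**Lemma 3.** *Consider a product space in which every letter has probability at least $\kappa$. A function with total weight $w$ above level one agrees with a simple function except with probability $O(w)$. The constant depends only on $\kappa$ and $|\hat{\mathcal Y}|$.*

*Proof.* By hypercontractivity [15, Ch. 10], the $L^1$, $L^2$ and $L^4$ norms of functions of degree at most two are comparable, with constants depending only on $\kappa$.

First let $f$ take values $0$ and $1$. We may assume $v=Ef\le1/2$. Write its part of degree at most one as $\lambda=v+\sum_if_i$, and put $v_1=\sum_i\|f_i\|_2^2$.

The identity $\lambda^2-\lambda=(\lambda-f)(\lambda+f-1)$ gives $\|\lambda^2-\lambda\|_1\le2\sqrt w$, and so $\|\lambda^2-\lambda\|_2^2=O(w)$. The level-two part of this function is $2\sum_{i<j}f_if_j$. Therefore
$$v_1\big(v_1-\max_i\|f_i\|_2^2\big)=O(w).$$
Also, $v_1=E[f(\lambda-v)]\le v^{3/4}\|\lambda-v\|_4$, which gives $v_1=O(v^{3/2})$.

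If $w\ge v/4$, then $f$ is within $4w$ of a constant. Otherwise $v_1\ge v/4$, so $v$ and $v_1$ are bounded below. Then $f$ is within $O(w)$ in squared norm of some $v+f_i$, and we round that function.

In general, approximate the indicator of each value $g$ by a simple $0$–$1$ function $\phi_g$. We may assume that $w$ is small. The sum $\sum_g\phi_g$ depends on at most $|\hat{\mathcal Y}|$ coordinates and equals $1$ with probability above $1-\kappa^{|\hat{\mathcal Y}|}$. It is therefore identically $1$. This forces all nonconstant $\phi_g$ to use the same coordinate. $\square$

### 2. Sensitivity to the channel noise

Given $\mathbf s$, the law of $\mathbf z$ is a product. Let $w_k$ be the level-$k$ weight of $\mathcal G^\mu$ under this law, averaged over $\mu$ and $\mathbf s$. If $w_0\to1$, Theorem 2 follows by taking $\mathcal G^*$ to be the coordinatewise most likely output.

Suppose instead that, along a subsequence, every $w_k$ converges and $\lim w_0<1$.

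Let $T$ contain each coordinate independently with probability $\tau$. Form $\tilde{\mathbf z}$ from $\mathbf z$ by sending $\mathbf s_T$ through the channel again. This second look carries at most $\tau N\ln|\mathcal Z|$ information. By Lemma 1(a),
$$E\,\mathrm{KL}\Big(P_{\mathbf y|\mathbf z,\tilde{\mathbf z},T}\Big\|\prod_\mu V_{\mathcal G^\mu(\mathbf z)}\Big)\le\tau N\ln|\mathcal Z|+o(N).$$
By symmetry, the same bound holds with $\mathcal G(\tilde{\mathbf z})$ in place of $\mathcal G(\mathbf z)$. The $V_g$ are distinct, so Pinsker's inequality and the triangle inequality give
$$\sum_kw_k[1-(1-\tau)^k]=\frac1M E\,\mathrm{dist}(\mathcal G(\mathbf z),\mathcal G(\tilde{\mathbf z}))\le c\tau+o(1).$$
Let $N\to\infty$ and then $\tau\to0$. No weight escapes to infinite level, and the limiting weights satisfy
$$0<\bar k:=\sum_kkw_k<\infty .$$
Below, $o(\tau)$ refers to this order of limits.

Put $B=(T,\mathbf z_{T^c})$ and regard $\mathcal G^\mu$ as a function of $\mathbf z_T$. Its mean weight above level zero is $\bar k\tau+o(\tau)$. Its mean weight at level one is
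$$\sum_kw_kk\tau(1-\tau)^{k-1}=\bar k\tau+o(\tau).$$
Only $o(\tau)$ remains above level one.

Let $\phi^\mu$ be a best simple approximation to this function under $\prod_{i\in T}W_{s_i}$. The list $\phi=(\phi^\mu)$ is a function of $(B,\mathbf s_T)$. Let $n(\phi)$ count its nonconstant entries. Lemma 3 gives
$$E\,\mathrm{dist}(\mathcal G(\mathbf z),\phi(\mathbf z_T))=o(\tau)M,\qquad E\,n(\phi)\ge(\bar k\tau-o(\tau))M.\tag{B1}$$
For the second bound, note that $\mathcal G^\mu(\mathbf z)\ne\mathcal G^\mu(\tilde{\mathbf z})$ requires either a nonconstant $\phi^\mu$ or an approximation error.

### 3. Revealing the simple functions to the receiver

We now construct a list close to $\phi$ that reveals little new information about $\mathbf y$.

Fix $0<\gamma\le\kappa$. Factor the channel as $s_i\to z_i^\circ\to z_i$, where the second step replaces its input by a uniform letter with probability $\gamma$. Let $\phi^\circ$ be the list of best simple approximations under the law of $\mathbf z_T$ given $\mathbf z_T^\circ$. It is a function of $(B,\mathbf z_T^\circ)$.

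Under this law, two different simple functions disagree with probability at least $(\gamma/|\mathcal Z|)^2$. The error of $\phi^{\circ\mu}$ is at most that of $\phi^\mu$. Let $\mathrm{dist}(\phi,\phi^\circ)$ count the entries that differ as functions. Then, for fixed $\gamma$,
$$E\,\mathrm{dist}(\phi,\phi^\circ)\le2(|\mathcal Z|/\gamma)^2\,E\,\mathrm{dist}(\mathcal G(\mathbf z),\phi(\mathbf z_T))=o(\tau)M.\tag{B2}$$

Given $B$, there are at most $|\mathcal S|^{|T|}$ possible lists $\phi$. Draw $\psi$ from this set with probability
$$\Pi_\phi(\psi)\propto e^{-\theta\,\mathrm{dist}(\psi,\phi)},$$
using fresh randomness. This is the exponential mechanism of [17]. The normalizing sum is at least one, so the entropy of $\Pi_\phi$ is at least $\theta E\,\mathrm{dist}(\psi,\phi)$. Hence
$$E\,\mathrm{dist}(\psi,\phi)\le\tau N\ln|\mathcal S|/\theta.\tag{B3}$$

Define $\Pi_{\phi^\circ}$ on the same set. The triangle inequality gives $\mathrm{KL}(\Pi_\phi\|\Pi_{\phi^\circ})\le2\theta\,\mathrm{dist}(\phi,\phi^\circ)$. With Fano's inequality, this yields
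$$\begin{aligned}I(\psi;\mathbf y|\mathbf z,T)&\le H(\mathbf z_T^\circ|\mathbf z,T)+I(\psi;\mathbf y|\mathbf z,\mathbf z_T^\circ,T)\\&\le\tau N[h(\gamma)+\gamma\ln|\mathcal Z|]+2\theta E\,\mathrm{dist}(\phi,\phi^\circ).\end{aligned}\tag{B4}$$

Put
$$J=E\,\mathrm{KL}\Big(P_{\mathbf y|\mathbf z,T,\psi}\Big\|\prod_\mu V_{\psi^\mu(\mathbf z_T)}\Big).$$
All $V_g(y)$ are bounded below, so Lemma 1(a) gives
$$J\le o(N)+I(\psi;\mathbf y|\mathbf z,T)+c\,E\,\mathrm{dist}(\mathcal G(\mathbf z),\psi(\mathbf z_T)).$$
Given $\eta>0$, choose $\gamma$ small, then $\theta$ large, and then $\tau$ small. By (B1)–(B4), for all large $N$,
$$J\le\eta\tau N,\qquad E\,n(\psi)\ge\bar k\tau M/2.\tag{B5}$$
The list $\psi$ was drawn without using the noise on $T$. Given $(\mathbf y,B,\psi)$, the law of $\mathbf z_T$ is therefore still $\prod_{i\in T}W_{s_i}$.

### 4. Removing correlations

We next use the wringing, or pinning, argument [18, 19]. Let $T_u$ contain each element of $T$ independently with probability $u$. Put
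$$\mathcal C=(B,\psi,T_u,\mathbf z_{T\setminus T_u}),\qquad H(u)=H(\mathbf z_{T_u}|\mathcal C).$$
Let $\rho_i$ be the law of $z_i$ given $\mathcal C$. Differentiating the polynomial $H(u)$ gives $uH'(u)=E\sum_{i\in T_u}H(\rho_i)$. Thus
$$\Theta(u):=E\,\mathrm{KL}\Big(P_{\mathbf z_{T_u}|\mathcal C}\Big\|\prod_i\rho_i\Big)=uH'(u)-H(u)=u^2\,\frac{d}{du}\frac{H(u)}u .$$
We have $0\le H(u)/u\le\tau N\ln|\mathcal Z|$. Integration shows that, for any $u_0\in(0,1)$, some $u\in[u_0,1]$ satisfies
$$\Theta(u)\le\frac{u\tau N\ln|\mathcal Z|}{\ln(1/u_0)}.\tag{B6}$$

### 5. The contradiction

Given $\mathcal C$, define the reference law
$$P^\circ(\mathbf y,\mathbf z_{T_u})=\prod_{i\in T_u}\rho_i(z_i)\prod_\mu V_{\psi^\mu(\mathbf z_T)}(y^\mu).$$
By the chain rule, the mean divergence of the true conditional law from $P^\circ$ is $\Theta(u)+J$.

For $i\in T_u$, let $\mathcal M_i$ be the set of $\mu$ for which $\psi^\mu$ is a nonconstant function of $z_i$. Under $P^\circ$, the blocks $(z_i,\mathbf y_{\mathcal M_i})$ are independent of each other and of the remaining letters. Call their laws $P_i^\circ$.

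Apply the chain rule again, now with $\mathbf y$ first. The divergence is at least
$$\sum_i\Big[\mathrm{KL}\big(P_{\mathbf y_{\mathcal M_i}|\mathcal C}\big\|P_i^\circ\big)+E\min_s\mathrm{KL}\big(W_s\big\|P_i^\circ(\cdot|\mathbf y_{\mathcal M_i})\big)\Big]\ge-\sum_i\ln\Lambda_i ,$$
by the Gibbs variational principle, where
$$\begin{aligned}\Lambda_i&=\sum_{\mathbf y_{\mathcal M_i}}P_i^\circ(\mathbf y_{\mathcal M_i})\max_se^{-\mathrm{KL}(W_s\|P_i^\circ(\cdot|\mathbf y_{\mathcal M_i}))}\\&=\sum_{\mathbf y_{\mathcal M_i}}\max_s\prod_z\Big[\frac{\rho_i(z)\prod_{\mu\in\mathcal M_i}V_{\psi^\mu(z)}(y^\mu)}{W(z|s)}\Big]^{W(z|s)}\le1 .\end{aligned}$$

We claim that $\Lambda_i\le e^{-c_3|\mathcal M_i|}$, with $c_3>0$ depending only on $V$ and $W$.

For large $|\mathcal M_i|$, replace the maximum by a sum. For every nonconstant $\psi^\mu$, the strict arithmetic-geometric mean inequality gives
$$\sum_y\prod_zV_{\psi^\mu(z)}(y)^{W(z|s)}\le c_4<1.$$
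Hence $\Lambda_i\le|\mathcal S|\,c_4^{|\mathcal M_i|}$.

For the finitely many remaining positive sizes, compactness in $\rho_i$ reduces the claim to $\Lambda_i<1$. If $\Lambda_i=1$, every posterior $P_i^\circ(\cdot|\mathbf y_{\mathcal M_i})$ is a row of $W$. Choose $\mu\in\mathcal M_i$ and $z,z'$ with $g=\psi^\mu(z)\ne g'=\psi^\mu(z')$. Compare two vectors that differ only at $\mu$, where they have letters $y$ and $y'$. If their posteriors are $W_s$ and $W_{s'}$, then
$$\frac{V_g(y)V_{g'}(y')}{V_{g'}(y)V_g(y')}=\frac{W(z|s)W(z'|s')}{W(z'|s)W(z|s')}.$$
Since $y,y'$ are arbitrary, this contradicts (2). The claim follows.

We conclude that $\Theta(u)+J\ge c_3u\,E\,n(\psi)$. Insert (B5) and (B6), divide by $u\tau N$, and let $N\to\infty$:
$$\frac{c_3\bar k}{2R}\le\frac{\ln|\mathcal Z|}{\ln(1/u_0)}+\frac\eta{u_0}.$$
This is false if we choose $u_0$ small and then $\eta$ small. Theorem 2 is proved. $\square$

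## Appendix C: Proof of the correlation bound

Put $\mathbf g=\mathcal G^*(\mathbf s)$, with $\mathcal G^*=\mathcal G$ if $\epsilon=0$, and put $a=(2p-1)/(1-2D)$. Let $\mathbf o$ be the output of $\mathrm{BSC}(\epsilon')$. By Lemma 1(c) and the Cauchy–Schwarz inequality, (9) follows from
$$\limsup\frac1ME\big|E[\mathbf g|\mathbf o]\big|^2\le a^2+(1-2\epsilon')^2(1-a^2).\tag{C1}$$

If the codeword were uniform, this would be the usual bound on maximal correlation. We show that near uniformity on small sets is enough. The method is to work modulo information of order $o(N)$, as with the Pinsker factor in ergodic theory.

### 1. Near uniformity

Let $\mathbf z^0$ be the output of the design channel. Choose $\epsilon_1\in[\epsilon,\epsilon')$, and degrade $\mathbf z^0$ to an output $\mathbf z$ of $\mathrm{BSC}(\epsilon_1)$. Put $r=1-2\epsilon_1$. By Lemma 1(b), $\mathbf z$ has divergence $o(N)$ from uniform.

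Mrs. Gerber's lemma [20] states that $x\mapsto h(\epsilon\star h^{-1}(x))$ is convex. It also states that this function bounds from below the entropy per bit after $\mathrm{BSC}(\epsilon)$, when the input has entropy $x$ per bit. We use two consequences:

- $\mathrm{BSC}(\epsilon_1)$ contracts the divergence from uniform by the factor $r^2$, at every block length.
- For any input bit, $I(s;z^0)\le\tau_0H(s)$, where $\tau_0=C(\epsilon)/\ln2$.

By the second fact, replacing the channel uses one at a time by erasure channels with retention probability $\tau_0$ cannot decrease the mutual information. For a random set $T$ of density $\tau_0$, this gives
$$H(\mathbf s_T|T)\ge I(\mathbf s;\mathbf z^0)=\tau_0N\ln2-o(N).$$

Assign the coordinates independently and uniformly to $L$ groups. From now on, all conditioning includes this assignment. For a set $A$ of groups, let $\mathbf s_A$ and $\mathbf z_A$ be the corresponding subwords. We have shown that $\mathbf s_A$ has divergence $o(N)$ from uniform whenever $|A|\le\tau_0L$.

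### 2. Conditional expectations with hints

Take limits in $N$ along a fixed nonprincipal ultrafilter. A *field* is a sequence of random vectors $\mathbf f\in\mathbb R^M$ with uniformly bounded entries. Fields span a Hilbert space with inner product $\lim E(\mathbf f\cdot\mathbf f')/M$. A *hint* is a sequence of random variables $\Gamma$ with $H(\Gamma)=o(N)$. Both are functions of $\mathbf y,\mathbf z^0,\mathbf z$ and the assignment.

For a random variable $v$, let $\mathcal H(v)$ be the closure of the fields determined by $v$ and some hint. Let $P_v$ be the orthogonal projection onto $\mathcal H(v)$, and write $P_0$ when $v$ is empty. Then
$$\|P_v\mathbf f\|^2=\sup_\Gamma\lim\frac1ME\big|E[\mathbf f|v,\Gamma]\big|^2.\tag{C2}$$

A hint changes the divergences in question by only $o(N)$. Independence of the message letters therefore gives $P_0\mathbf y=2p-1$, and Lemma 1(a) gives $P_0\mathbf y=(1-2D)P_0\mathbf g$. Thus $P_0\mathbf g=a$.

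**Lemma 4.**

*(i) If $I(v_1;v_2|v_0)=o(N)$, then $P_{v_0,v_2}=P_{v_0}$ on $\mathcal H(v_0,v_1)$.*

*(ii) If $|A|\le\tau_0L$, $\mathbf f\in\mathcal H(\mathbf z_A)$ and $P_0\mathbf f=0$, then $\|P_{\mathbf s_A}\mathbf f\|\le r\|\mathbf f\|$.*

*Proof.* We first express projections through mutual information. Take a field with $|f^\mu|\le1$ and small numbers $\lambda,\zeta>0$. Define a probe $U=(\mu_j,b_j)_{j\le n}$, with $n=\lfloor\zeta M\rfloor$. The $\mu_j$ are independent uniform indices, and the $b_j$ are conditionally independent signs with means $\lambda f^{\mu_j}$.

Put $\mathcal I(v)=n\ln2-H(\mathbf b|\boldsymbol\mu,v)$. The chain rule and the expansion of $h$ at $1/2$ give
$$\mathcal I(v)=\frac{\lambda^2}2\sum_{j\le n}\Big(\frac1ME\big|E[\mathbf f|v,U_{<j}]\big|^2+O(\lambda^2)\Big).$$
We claim that, as $\zeta\to0$,
$$\lim\frac{2\,\mathcal I(v)}{n\lambda^2}=\|P_v\mathbf f\|^2+O(\lambda^2)+o_\zeta(1).\tag{C3}$$

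The lower bound follows from (C2) and $\mathcal I(v)\ge\mathcal I(v,\Gamma)-H(\Gamma)$.

For the upper bound, also condition on the auxiliary randomness of the probe. Then $U_{<j}$ takes at most $2^{\zeta M}$ values. Suppose such variables exceeded the supremum in (C2) by a fixed amount for every $\zeta>0$. Choosing for each $N$ one with the fewest values would produce a hint that exceeds it, which is impossible. This proves (C3).

For (i), let $\mathbf f$ be determined by $(v_0,v_1,\Gamma)$. Then
$$\mathcal I(v_0,v_2)-\mathcal I(v_0)=I(U;v_2|v_0)\le I(v_1;v_2|v_0)+H(\Gamma)=o(N).$$
By (C3), the two nested projections of $\mathbf f$ have equal norms, so they coincide. Such fields are dense in $\mathcal H(v_0,v_1)$.

For (ii), let $\mathbf f$ be determined by $(\mathbf s_A,\Gamma)$. Then $I(U;\mathbf z_A|\mathbf s_A)=o(N)$. Given $(U,\mathbf s_A)$, Marton's inequality couples $\mathbf z_A$ to a fresh channel output with $o(N)$ expected differences. By Fano's inequality, their entropies given $U$ differ by $o(N)$. The contraction of divergence and the near uniformity of $\mathbf s_A$ now give
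$$I(U;\mathbf z_A)\le r^2I(U;\mathbf s_A)+o(N).$$
By (C3) and density,
$$\|(P_{\mathbf z_A}-P_0)\mathbf f\|\le r\|\mathbf f-P_0\mathbf f\|\qquad\text{for all }\mathbf f\in\mathcal H(\mathbf s_A).$$
Taking adjoints gives (ii). $\square$

### 3. Decomposition over the groups

Since $\mathbf z$ is nearly uniform, Lemma 4(i) gives $P_{\mathbf z_A}P_{\mathbf z_{A'}}=P_{\mathbf z_{A\cap A'}}$. The components
$$\mathbf g_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}P_{\mathbf z_{A'}}\mathbf g$$
are therefore orthogonal. They satisfy $P_{\mathbf z_S}\mathbf g=\sum_{A\subseteq S}\mathbf g_A$, and $P_{\mathbf z_{A\setminus j}}\mathbf g_A=0$ for $j\in A$.

Fix an integer $k$, take $L\ge2k/\tau_0$, and put $\mathbf f=\sum_{1\le|A|\le k}\mathbf g_A$. The channel is memoryless, so Lemma 4(i) gives $P_{\mathbf s}\mathbf g_A=P_{\mathbf s_A}\mathbf g_A$. For $1\le|A|\le k$, this vector has norm at most $r\|\mathbf g_A\|$ by Lemma 4(ii).

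These images are also orthogonal. Let $|A|,|A'|\le k$ and $j\in A\setminus A'$. Near uniformity on $A\cup A'$ gives
$$I(\mathbf z_j;\mathbf s_{A'}|\mathbf z_{A\setminus j})\le I(\mathbf s_j;\mathbf s_{(A\cup A')\setminus j})=o(N).$$
By Lemma 4(i), $P_{\mathbf z_{A\setminus j},\mathbf s_{A'}}\mathbf g_A=0$. Hence
$$\langle P_{\mathbf s}\mathbf g_A,P_{\mathbf s}\mathbf g_{A'}\rangle=\langle\mathbf g_A,P_{\mathbf s_{A'}}\mathbf g_{A'}\rangle=0 .$$

It follows that $\|P_{\mathbf s}\mathbf f\|\le r\|\mathbf f\|$. Since $\mathbf g$ is a function of $\mathbf s$,
$$\|\mathbf f\|^2=\langle\mathbf g-a,\mathbf f\rangle=\langle\mathbf g-a,P_{\mathbf s}\mathbf f\rangle\le r\sqrt{1-a^2}\,\|\mathbf f\|.$$

Choose a rational $t<1$ with $tr\ge1-2\epsilon'$, and take $L$ so that $tL$ is an integer. For any set $S$ of $tL$ groups, $\mathbf o$ can be simulated from $\mathbf z_S$: add noise on $S$ and use fair coins elsewhere. So the limit of $M^{-1}E|E[\mathbf g|\mathbf o]|^2$ is at most $\|P_{\mathbf z_S}\mathbf g\|^2$.

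Averaging over $S$ bounds this limit by
$$\sum_At^{|A|}\|\mathbf g_A\|^2\le a^2+r^2(1-a^2)+t^k .$$
Let $k\to\infty$ and then $\epsilon_1\to\epsilon'$. The ultrafilter was arbitrary, so (C1) follows. $\square$

## References

[1] T. Hosaka, Y. Kabashima and H. Nishimori, Phys. Rev. E **66**, 066126 (2002).

[2] K. Mimura and M. Okada, Phys. Rev. E **74**, 026108 (2006).

[3] F. Cousseau, K. Mimura, T. Omori and M. Okada, *Statistical mechanics of lossy compression for non-monotonic multilayer perceptrons*, arXiv:0807.4009 (2008).

[4] M. Gastpar, B. Rimoldi and M. Vetterli, IEEE Trans. Inform. Theory **49**, 1147 (2003).

[5] Z. Reznic, M. Feder and R. Zamir, IEEE Trans. Inform. Theory **52**, 3778 (2006).

[6] K. Khezeli and J. Chen, *A source-channel separation theorem with application to the source broadcast problem*, arXiv:1602.02294.

[7] Y. Kochman, O. Ordentlich and Y. Polyanskiy, *A lower bound on the expected distortion of joint source-channel coding*, arXiv:1902.07979.

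[8] H. Roozbehani and Y. Polyanskiy, *Low density majority codes and the problem of graceful degradation*, arXiv:1911.12263.

[9] T. Berger, *Rate Distortion Theory* (Prentice-Hall, 1971). The theorem on linear source codes is due to T. J. Goblick.

[10] K. Marton, IEEE Trans. Inform. Theory **32**, 445 (1986).

[11] S. Shamai and S. Verdú, IEEE Trans. Inform. Theory **43**, 836 (1997).

[12] M. Luby, *LT codes*, Proc. 43rd FOCS, 271 (2002).

[13] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968), Sec. 6.2. The theorem on linear channel codes is due to P. Elias.

[14] B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A **52**, 294003 (2019).

[15] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[16] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).

[17] F. McSherry and K. Talwar, *Mechanism design via differential privacy*, Proc. 48th FOCS, 94 (2007).

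[18] R. Ahlswede, J. Combin. Inform. System Sci. **7**, 216 (1982).

[19] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).
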